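# Local rates and exact minimax constants for multi-reference alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate of estimation in multi-reference alignment at every signal, for every noise level and every sample size. The rate is an explicit function of the power spectrum, expressed through a weighted lattice of additive relations between frequencies. The unmodified maximum likelihood estimator attains it at all signals simultaneously. We use this description to locate the least favorable signals and to compute the minimax risk up to a factor $1+o(1)$. In particular, we find the exact constant in the rate $\sigma^{2s-1}/\sqrt n$ of Bandeira, Rigollet and Weed, and the exact asymptotics of the risk when their lower bound on the Fourier coefficients is weakened or dropped.

## 1. Introduction

Many experiments produce noisy copies of a single object, each moved by a symmetry that is not recorded. Cryo-electron microscopy is the best known example, and multi-reference alignment is its one-dimensional model. The difficulty of this model varies enormously from one signal to another. The purpose of this paper is to say how hard each signal is, and to deduce exact minimax results from the answer.

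### 1.1. Multi-reference alignment

Let $s\ge2$ and $L=2s+1$. In the *phase shift model* of [BRW], we observe $n$ independent copies of
$$Y=G_t\theta+\sigma\xi,\qquad \widehat{(G_t\theta)}_j=e^{ijt}\hat\theta_j\quad(|j|\le s).$$
Here $\theta\in\mathbb R^L$ is unknown, $\hat\theta$ is its unitary discrete Fourier transform, and $\sigma>0$ is known. The shift $t$ is uniform on $[0,2\pi)$ and independent of $\xi\sim\mathcal N(0,I_L)$. The loss is $\rho(\phi,\theta)=\min_t\|\phi-G_t\theta\|$. A larger $L$ with known band limit $s$ only adds coordinates of pure noise.

### 1.2. Prior work: worst-case and generic rates

Let $\mathcal T_s$ be the class of signals with $c_1^{-1}\le\|\theta\|\le c_1$ whose nonzero coefficients $\hat\theta_j$, $j\ge1$, have modulus at least $c_0$. For $\sigma$ bounded below, the main result of Bandeira, Rigollet and Weed [BRW] is
$$c\Big(\frac{\sigma^{2s-1}}{\sqrt n}\wedge1\Big)\le\inf_{T_n}\sup_{\theta\in\mathcal T_s}\mathbb E_\theta\,\rho(T_n,\theta)\le C\frac{\sigma^{2s-1}}{\sqrt n}+C\sigma^{12s-11}\frac{\log n}{n}.\tag{1.1}$$
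Their upper bound uses sample splitting and a constrained maximum likelihood estimator (MLE). They conjecture that the last term is an artifact, and they ask what happens without the gap $c_0$.

Later work mostly treats generic signals or special classes. Perry et al. [PWB+] obtain the generic rate $\sigma^3/\sqrt n$, and Dou, Fan and Zhou [DFZ] make it sharp in the dimension for power-law spectra. Sparse signals are studied in [GR]. For general groups, invariants of low degree govern the sample complexity [APS, BBK+] and the Fisher information at a generic signal [FLS+]. Balanov, Bendory and Edidin [BBE] show that the MLE has optimal sample complexity at fixed accuracy on compact sets of generic parameters.

The closest result for arbitrary signals is due to Brunel [Bru]. For finite groups and fixed $(\theta,\sigma)$, he splits the error of the MLE into parts of order $n^{-1/2}$ and $n^{-1/4}$. As he notes, the constants depend on $\theta$ and the bounds are not uniform. For the group $\{\pm I\}$, the transition between these two rates is known [WZ]. We know of no earlier rate valid uniformly over all signals in the phase shift model, and of no exact constant for (1.1).

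### 1.3. The lattice approach

Each integer relation $\sum_j ja_j=0$ gives an invariant monomial in the Fourier coefficients. We weight the relation by the size of this monomial relative to the noise. Two thresholds then matter: the weight at which a relation enters the rational span of the heavy relations, and the weight at which it enters the group they generate. The first controls small fluctuations of the phases, and the second controls discrete ambiguities.

Without weights, this is the distinction between list recovery and unique recovery in [BBK+], expressed through lattices in [BGHR]. Comparing divergences with moments is the method of [BRW]; see also [DWYZ]. Local bracketing entropy was used for mixtures in [GvH].

### 1.4. Organization of the paper

Section 2 states the results. Section 3 bounds the error of the MLE in a metric built from invariants. Sections 4 and 5 prove the upper and lower bounds. Appendix A compares this metric with statistical divergences, and Appendix B contains three lemmas on relations.

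### 1.5. Notation

We write $[s]=\{1,\dots,s\}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $|x|_{\mathbb T}$ for the distance from $x$ to $2\pi\mathbb Z$. The standard basis vectors are $e_j$. We use the conventions $0^0=1$ and $1/0=\infty$. A standard complex Gaussian has density $\pi^{-1}e^{-|y|^2}$. The Kullback–Leibler divergence is $D$, and $H(f,f')=\|\sqrt f-\sqrt{f'}\|_{L^2}$. Positive constants $c,C$ depend only on $s$ and may change from line to line.

## 2. Main results

Call the elements of $\Lambda=\{a\in\mathbb Z^s:\sum_j ja_j=0\}$ *relations*, and call $\|a\|_1$ the *length* of $a$. For $j\in[s]$ and $a\in\mathbb Z^s$, set
$$u_j=\frac{|\hat\theta_j|}{\sigma}\wedge1,\qquad w(a)=\prod_ju_j^{|a_j|},\qquad\mu(a)=\min_{j:\,a_j\ne0}u_j,\qquad v_j=\max\{w(b):b-e_j\in\Lambda\}.$$
Thus $v_j$ is the weight of the best way to write $j$ as a signed sum of frequencies. For $\ell\in[0,1]$, let $\Lambda_\ell$ be the group generated by the relations with $w(a)\ge\ell$. For $a\in\Lambda\setminus\{0\}$, put
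$$w_{\mathbb Z}(a)=\max\{\ell:a\in\Lambda_\ell\},\qquad w_{\mathbb Q}(a)=\max\{\ell:a\in\operatorname{span}_{\mathbb Q}\Lambda_\ell\}.$$
Then $w\le w_{\mathbb Z}\le w_{\mathbb Q}$. For real $\nu>0$, define the *local rate*
$$\psi_\nu(\theta)=\sigma\Big[\max_{j\in[s]}\Big(\nu^{-1/4}\wedge\frac1{v_j\sqrt\nu}\Big)+\max_{a}\mu(a)\Big(1\wedge\frac1{w_{\mathbb Q}(a)\sqrt\nu}\Big)+\max_a\mu(a)\,e^{-\nu\,w_{\mathbb Z}(a)^2}\Big],\tag{2.1}$$
where $a$ ranges over $\Lambda\setminus\{0\}$. By Lemmas B.1 and B.3, only relations of length at most $2s-1$ are needed to compute it.

The first theorem shows that this rate cannot be beaten, even by a statistician who is told that the signal is one of two candidates. Benchmarks of this kind go back to [DL, CL].

**Theorem 1.** *For every $\theta\in\mathbb R^L$, $\sigma>0$ and $n\ge1$, there is $\phi\in\mathbb R^L$ such that*
$$\inf_{T_n}\max_{\vartheta\in\{\theta,\phi\}}\mathbb E_\vartheta\,\rho(T_n,\vartheta)\ge c\,\psi_{Cn}(\theta).$$
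*Moreover, $\phi$ is no harder than $\theta$, in the sense that $\psi_\nu(\phi)\le3\psi_\nu(\theta)$ for all $\nu\le n$.*

**Theorem 2.** *For every $\theta\in\mathbb R^L$, $\sigma>0$ and $n\ge1$, the MLE $\tilde\theta_n$ over $\mathbb R^L$ satisfies*
$$\mathbb E_\theta\,\rho(\tilde\theta_n,\theta)\le C\,\psi_{cn}(\theta).$$

The two bounds differ only by constant factors in the risk and in the sample size.

We turn to the worst case. For $\tau\ge0$, let $\mathcal T(\tau)$ consist of the signals for which each $\hat\theta_j$, $j\in[s]$, is zero or has modulus at least $\tau$. In particular $\mathcal T(0)=\mathbb R^L$. Put
$$\mathcal R_n(\tau,\sigma)=\inf_{T_n}\sup_{\theta\in\mathcal T(\tau)}\mathbb E_\theta\,\rho(T_n,\theta).$$

One regime involves a problem with a single complex observation. Let $M=s!\,(s-1)!$. Let $\theta(x,y,\alpha)$ be the signal with $\hat\theta_{s-1}=xe^{i\alpha}$, $\hat\theta_s=ye^{i\alpha}$ and $\hat\theta_0=\dots=\hat\theta_{s-2}=0$. With $\alpha$ uniform on $\mathbb T$ and $\xi$ an independent standard complex Gaussian, define
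$$U=\frac{x^sy^{s-1}}{\sqrt M}e^{i\alpha}+\xi,\qquad\beta_s(x,y)=\inf_T\mathbb E\,\rho\big(T(U),\theta(x,y,\alpha)\big).\tag{2.2}$$

**Theorem 3.** *Put $\delta=\sigma n^{-1/(4s-2)}$. Let $\check\theta_n$ be obtained from $\tilde\theta_n$ by deleting the Fourier coefficients of nonzero frequency whose modulus is below $\tau/2$. For all $0\le\tau\le\sigma$ and $n\ge1$,*
$$\sup_{\theta\in\mathcal T(\tau)}\mathbb E_\theta\,\rho(\check\theta_n,\theta)\le C\Big(\delta\wedge\frac{\sigma^{2s-1}}{\tau^{2s-2}\sqrt n}\Big).\tag{2.3}$$
*Now fix $s$, and let $n\to\infty$ and $\tau/\sigma\to0$.*

*(a) If $\tau/\delta\to\infty$, then*
$$\mathcal R_n(\tau,\sigma)=(1+o(1))\sqrt{\frac{2\,s!\,(s-1)!}{\pi\,(s^2+(s-1)^2)}}\;\frac{\sigma^{2s-1}}{\tau^{2s-2}\sqrt n}.$$
*The same formula, with $\tau=c_0$, gives the minimax risk over $\mathcal T_s$ whenever $2c_0\le c_1$.*

*(b) If $\tau/\delta\to\tau_0\in[0,\infty)$, then*
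$$\mathcal R_n(\tau,\sigma)=(1+o(1))\,\kappa_s(\tau_0)\,\delta,\qquad\kappa_s(\tau_0)=\sup_{x,y\ge\tau_0}\beta_s(x,y)\in(0,\infty).$$

The bound (2.3) removes the last term of (1.1). Part (a) gives the exact constant in (1.1) as soon as $\sigma\to\infty$ and $n/\sigma^{4s-2}\to\infty$, which is the whole high-noise range where consistent estimation is possible. Part (b) with $\tau=0$ gives the exact asymptotic risk with no assumption on the signal.

**Examples.** Fix $\theta$ whose set $A\subset[s]$ of active frequencies has at least two elements, and let $\sigma\ge\|\theta\|$. Define three integers:

- $h$ is the least integer such that every $j\in[s]$ is a signed sum of at most $h$ elements of $A$;
- $p$ is the least integer such that the relations on $A$ of length at most $p$ span all relations on $A$ over $\mathbb Q$;
- $q$ is the least integer such that those of length at most $q$ generate them over $\mathbb Z$.

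With constants depending on $\theta$, the three terms of (2.1) are
$$\sigma n^{-1/4}\wedge\frac{\sigma^{h+1}}{\sqrt n},\qquad1\wedge\frac{\sigma^p}{\sqrt n},\qquad\exp\big(-\Theta(n/\sigma^{2q})\big).$$
Full support gives $h=1$ and $p=q=3$, which is the generic rate. The support $\{s-1,s\}$ gives $p=q=2s-1$. If $\gcd A>1$, then $v_1=0$ and the first term is $\sigma n^{-1/4}$, as in [Bru].

The third term cannot be omitted. Take $s=26$ and $A=\{1,2,4,5,10,13,20,21,26\}$. Then $h=2$ and $p=3$. However, $13$ has an even coefficient in every relation on $A$ of length three, and $q=4$. The first two terms vanish once $n\gg\sigma^6$, yet the risk stays of order one until $n\asymp\sigma^8$.

**Scope.** The proofs of Theorems 1 and 2 apply to any closed subgroup of $\mathbb T^s$ acting on $(\hat\theta_1,\dots,\hat\theta_s)$, with $\Lambda$ its annihilator and constants depending on the group. This includes cyclic shifts, for which $\Lambda=\{a:\sum_j ja_j\equiv0\bmod L\}$. We do not track the dependence of $c$ and $C$ on $s$, and we make no claim about computation. The exact constants in Theorem 3 are obtained with a two-stage estimator.

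## 3. Maximum likelihood estimation

The coefficient $\hat Y_0\sim\mathcal N(\hat\theta_0,\sigma^2)$ is independent of the others. The MLE estimates $\hat\theta_0$ by the sample mean, with expected error at most $\sigma/\sqrt n$. This is at most $\psi_n(\theta)$ and at most the right side of (2.3), and it is negligible in Theorem 3(a) and (b). We therefore discard this coordinate and work with $z=(\hat\theta_1,\dots,\hat\theta_s)/\sigma\in\mathbb C^s$.

For $\omega\in\mathbb T^s$, write $\omega\cdot z=(e^{i\omega_j}z_j)_j$. The observations become $Y=g\cdot z+\xi$. Here $g$ is uniform on the subgroup $\mathcal G\subset\mathbb T^s$ with annihilator $\Lambda$, and $\xi$ has independent standard complex Gaussian entries. Let $f_z$ be the density of $Y$, and let $\varrho(z,z')=\min_{g\in\mathcal G}\|z-g\cdot z'\|$. For signals with equal means, $\rho=\sqrt2\,\sigma\varrho$.

A nonzero relation is *primitive* if it is not a sum of two nonzero relations with no cancellation in any coordinate. The set $\mathcal B$ of primitive relations is the Graver basis of $\Lambda$ [Stu]. It is finite by Dickson's lemma, and every relation is a cancellation-free sum of its elements.

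Put $r_j=|z_j|$, $r(a)=\min_{a_j\ne0}r_j$ and $z_j^\circ=z_j/(1\vee r_j)$, so that $|z_j^\circ|=u_j$. Write $z^{[a]}=\prod_{a_j>0}z_j^{a_j}\prod_{a_j<0}\bar z_j^{\,-a_j}$. Define the invariants
$$\Phi_j(z)=r_ju_j\quad(j\in[s]),\qquad\Phi_a(z)=(1\vee r(a))\,(z^\circ)^{[a]}\quad(a\in\mathcal B),$$
and let $d(z,z')=\|\Phi(z)-\Phi(z')\|_\infty$. At high noise the $\Phi$'s are moments. The truncation adapts them to coefficients that exceed the noise level.

Primes will denote quantities attached to $z'$. We have $\Phi_j\wedge1=u_j^2$ and $\Phi_j\vee1=r_j\vee1$, and $(z^\circ)^{[a]}$ is the projection of $\Phi_a$ onto the unit disc. Hence
$$|u_j^2-u_j'^2|,\quad|(r_j\vee1)-(r_j'\vee1)|,\quad|(z^\circ)^{[a]}-(z'^\circ)^{[a]}|\ \le\ d(z,z').\tag{3.1}$$
The map $z_j\mapsto z_j^\circ$ has local Lipschitz constant $1/(1\vee r_j)$, and $r(a)\le r_j$ when $a_j\ne0$. So $\Phi$ is Lipschitz, and $d\le C\varrho$.

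The following proposition is proved in Appendix A. Its constants are uniform over all of $\mathbb C^s$.

**Proposition 4.** *Let $z,z'\in\mathbb C^s$.*

1. *$H(f_z,f_{z'})\ge c\,(1\wedge d(z,z'))$.*
2. *There is a function $F_z$, not depending on $z'$, with $\int F_z^2f_z\le C$, such that $|f_{z'}-f_z|\le d(z,z')F_zf_z$ whenever $d(z,z')\le1$.*
3. *$D(f_z\,\|\,f_{z'})\le C\,d(z,z')^2$.*
4. *If $y=g\cdot z+\xi$ with $g\in\mathcal G$, then $f_{z'}(y)/f_z(y)\le C\exp(3\|\xi\|^2-\varrho(z,z')^2/4)$.*

The likelihood is continuous and vanishes at infinity, so a maximizer exists. We fix a measurable one and call it $\tilde z$.

**Proposition 5.** *For all $z$, $n$ and $x\ge0$, we have $\mathbb P_z[d(z,\tilde z)\ge x]\le Ce^{-cnx^2}$.*

*Proof.* The likelihood of $\tilde z$ is at least that of $z$. Proposition 4(4) therefore gives $\varrho(z,\tilde z)^2\le C+12n^{-1}\sum_i\|\xi_i\|^2$. By $d\le C\varrho$ and the chi-square tail bound, there is a constant $R$ such that the claim holds for $x\ge R$.

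For smaller $x$ we use the following case of [vdG, Theorem 7.4]. Let $\mathcal F$ be a class of densities containing the true density $f$. Suppose that, for all $0<\eta\le\gamma$, the set $\{\sqrt{f'}:f'\in\mathcal F,\ H(f,f')\le\gamma\}$ is covered by $(A\gamma/\eta)^A$ brackets of $L^2$ width $\eta$. Then the MLE $\tilde f$ over $\mathcal F$ satisfies $\mathbb P[H(f,\tilde f)\ge x]\le C_Ae^{-c_Anx^2}$.

Take $\mathcal F=\{f_{z'}:d(z,z')\le R\}$. On this class $d(z,z')\le CH(f_z,f_{z'})$, by Proposition 4(1). Since $\Phi$ takes values in a space of fixed dimension, a $d$-ball of radius $C\gamma$ is covered by $(C\gamma/\eta)^C$ balls of radius $c\eta$. By Proposition 4(2), the root densities in a ball of radius $\varepsilon\le1$ about $z'$ lie between $(1-\varepsilon F_{z'})_+\sqrt{f_{z'}}$ and $(1+\varepsilon F_{z'})\sqrt{f_{z'}}$. This bracket has width at most $C\varepsilon$, so the hypothesis holds with $A$ independent of $z$.

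Finally, $\tilde z$ is a maximizer over $\mathcal F$ outside an event of probability at most $Ce^{-cnR^2}$. This gives the claim for $x<R$. ∎

## 4. Upper bounds

### 4.1. Inverting the invariants

**Proposition 6.** *Let $\varepsilon=d(z,z')$ and $\omega_j=\arg z_j'-\arg z_j$, with arbitrary arguments for zero entries. Then $\varrho(z,z')\le\|r-r'\|+\varrho(z,\omega\cdot z)$, and*
$$|r_j-r_j'|\le C\varepsilon+C\Big(\sqrt\varepsilon\wedge\frac\varepsilon{v_j}\Big),\tag{4.1}$$
$$\varrho(z,\omega\cdot z)\le C\varepsilon+C\max_{a\in\mathcal B}\mu(a)\Big[\Big(1\wedge\frac{\varepsilon}{w_{\mathbb Q}(a)}\Big)+\mathbf 1\{w_{\mathbb Z}(a)\le C\varepsilon\}\Big].\tag{4.2}$$

*Proof.* The first claim holds because $\|\omega\cdot z-z'\|=\|r-r'\|$.

*Amplitudes.* By (3.1),
$$|r_j-r_j'|\le\varepsilon+|u_j-u_j'|,\qquad|u_j-u_j'|\le\sqrt\varepsilon\wedge(\varepsilon/u_j).$$
This proves (4.1) unless $v_j>u_j\vee\sqrt\varepsilon$. In that case Lemma B.1 gives $v_j=w(b)$, where $b=a-e_j$ and $a\in\mathcal B$. Since $w(b)>u_j$, we have $a_j=1$.

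Every $k$ with $b_k\ne0$ has $u_k\ge v_j$, so $|u_k'/u_k-1|\le\varepsilon/v_j^2\le1$. It follows that $|w'(b)-v_j|\le C\varepsilon/v_j$. Also $u_j'\le u_j+\sqrt\varepsilon\le2v_j$. Using (3.1) again,
$$v_j|u_j-u_j'|\le|w(a)-w'(a)|+u_j'\,|w'(b)-v_j|\le C\varepsilon.$$

*Phases.* The number $\Phi_a(\omega\cdot z)$ has the modulus of $\Phi_a(z)$ and the argument of $\Phi_a(z')$. It therefore lies within $2\varepsilon$ of $\Phi_a(z)$, and so
$$(1\vee r(a))\,w(a)\,|\langle a,\omega\rangle|_{\mathbb T}\le\pi\varepsilon\qquad(a\in\mathcal B).\tag{4.3}$$
By Lemma B.2, it suffices to bound $r(a)|\langle a,\omega\rangle|_{\mathbb T}$ for $a\in\mathcal B$. If $r(a)\ge1$, then $w(a)=1$ and (4.3) gives the bound $\pi\varepsilon$.

Otherwise $r(a)=\mu(a)$. By Lemma B.1, $a$ is an integer combination of primitive relations of weight at least $w_{\mathbb Z}(a)$. Likewise, some multiple $ka$ with $k\ge1$ is an integer combination of those of weight at least $w_{\mathbb Q}(a)$. As $\mathcal B$ has finitely many subsets, $k$ and all coefficients can be bounded by a constant. Thus (4.3) gives
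$$|\langle a,\omega\rangle|_{\mathbb T}\le\frac{C\varepsilon}{w_{\mathbb Z}(a)},\qquad|k\langle a,\omega\rangle|_{\mathbb T}\le\frac{C\varepsilon}{w_{\mathbb Q}(a)}.$$
If $w_{\mathbb Z}(a)$ exceeds a large multiple of $\varepsilon$, the first quantity is at most $\pi/k$. The second then equals $k|\langle a,\omega\rangle|_{\mathbb T}$. Together with the trivial bound $\pi$, this proves (4.2). ∎

### 4.2. Proof of Theorem 2

Apply Proposition 6 with $z'=\tilde z$, and bound the maximum over $\mathcal B$ by a sum. Proposition 5 gives $\mathbb E\varepsilon\le C/\sqrt n$. Jensen's inequality then handles all terms except the indicators, since those terms are concave in $\varepsilon$. Proposition 5 also gives
$$\mathbb P[w_{\mathbb Z}(a)\le C\varepsilon]\le Ce^{-cn\,w_{\mathbb Z}(a)^2}.$$
Finally, $n^{-1/2}$ is at most the first term in the bracket of (2.1) with $\nu=n$, and $\psi_\nu$ is nonincreasing in $\nu$. ∎

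### 4.3. Thresholding and the least favorable signals

Set $m=2s-1$, $t=\tau/\sigma\le1$, and
$$\mathfrak r_k=n^{-1/(2k)}\wedge\frac{t^{1-k}}{\sqrt n},\qquad\lambda=t\vee n^{-1/(2m)},\qquad\mathfrak r=\mathfrak r_m=\frac{\lambda^{1-m}}{\sqrt n}\le\lambda.$$
The right side of (2.3) is $C\sigma\mathfrak r$. The sequence $\mathfrak r_k$ is nondecreasing in $k$, and $\mathfrak r_{m-1}=o(\mathfrak r)$ when $n\to\infty$ and $t\to0$. For signals in $\mathcal T(\tau)$ we also have the implication
$$0<r_j<\lambda\ \text{ for some }j\quad\Longrightarrow\quad t<\lambda\quad\Longrightarrow\quad\mathfrak r=\lambda.\tag{4.4}$$

Let $\check z$ be the thresholded MLE, with amplitudes $\check r$. Put $\Xi=1+\sqrt n\,d(z,\tilde z)$, so that $\mathbb E\,\Xi^2\le C$ by Proposition 5. Let $a^*=se_{s-1}-(s-1)e_s$. We claim that
$$\|\check r-r\|\le C\,\Xi\,\mathfrak r_2,\qquad\varrho(\check z,z)\le C\,\Xi\,(\mathfrak r_{m-1}+E(z)),\tag{4.5}$$
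where
$$E(z)=\mu(a^*)\Big(1\wedge\frac1{w_{\mathbb Z}(a^*)\sqrt n}\Big)\le\mathfrak r.$$

If $r_j\ne0$, then $v_j\ge t$. So (4.1) gives the amplitude bound for $\tilde r_j$, and thresholding at most doubles the error. If $r_j=0$, then $\tilde r_j\tilde u_j\le d(z,\tilde z)$, and $\check r_j\ne0$ requires $\tilde u_j\ge t/2$. This gives the same bound.

For the phases, give $\check z$ the arguments of $\tilde z$. Then $\varrho(\check z,z)\le\|\check r-r\|+\varrho(z,\omega\cdot z)$, with $\omega$ as in Proposition 6 for $z'=\tilde z$. The bracket in (4.2) is at most $C\Xi\,(1\wedge1/(w_{\mathbb Z}(a)\sqrt n))$. A relation of length at most $k$ with $\mu(a)>0$ has $\mu(a)\ge t$ and $w_{\mathbb Z}(a)\ge\mu(a)^k$. Hence
$$\mu(a)\Big(1\wedge\frac1{w_{\mathbb Z}(a)\sqrt n}\Big)\le\mu(a)\wedge\frac{\mu(a)^{1-k}}{\sqrt n}\le\mathfrak r_k.$$
By Lemma B.3, every primitive relation other than $\pm a^*$ has length at most $m-1$. This proves (4.5), and with it (2.3).

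From now on $n\to\infty$ and $t\to0$, so that $\lambda\to0$. Fix $\eta\in(0,1/2)$ and define the box
$$Q=\{r\in[0,\infty)^s:\ r_{s-1},r_s\le\eta^{1-m}\lambda,\ \ r_j\le\eta\lambda\ \text{ for }j\le s-2\}.$$
The next lemma shows that all hard signals have their amplitudes in this box.

**Lemma 7.** *Uniformly over signals in $\mathcal T(\tau)$ with $r\notin\frac12Q$, we have $E(z)\le(2\eta+o(1))\,\mathfrak r$.*

*Proof.* Write $\mu=\mu(a^*)$. If $\mu<\eta\lambda$, then $E(z)\le\mu\le\eta\mathfrak r$ by (4.4). Assume therefore that $\mu\ge\eta\lambda$.

Suppose that $r_{s-1}\vee r_s>\eta^{1-m}\lambda/2$. This threshold is eventually below one, so $w(a^*)\ge\mu^{m-1}\eta^{1-m}\lambda/2$. It follows that $E(z)\le2\eta\mathfrak r$.

In the remaining case, $\mu\le\eta^{1-m}\lambda$ and $r_j>\eta\lambda/2$ for some $j\le s-2$. Now
$$a^*=\big(e_j+je_{s-1}-je_s\big)-\big(e_j-(s-j)e_{s-1}+(s-j-1)e_s\big)$$
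is a difference of two relations of length at most $m-1$. Hence $w_{\mathbb Z}(a^*)\ge(\eta\lambda/2)^{m-1}$, and $E(z)\le C_\eta\lambda\mathfrak r=o(\mathfrak r)$. ∎

### 4.4. Proof of the upper bounds in Theorem 3(a) and (b)

Let $\zeta(x,y,\alpha)=(0,\dots,0,xe^{i\alpha},ye^{i\alpha})$. Every vector supported on $\{s-1,s\}$ is a shift of one of these. Rotating its two entries by angles $\omega_{s-1},\omega_s$ changes $\alpha$ by $s\omega_{s-1}-(s-1)\omega_s$. Minimizing $x^2\omega_{s-1}^2+y^2\omega_s^2$ when this change equals $\gamma$ gives
$$\varrho\big(\zeta(x,y,\alpha),\zeta(x,y,\alpha+\gamma)\big)\le|\gamma|\Big(\frac{s^2}{x^2}+\frac{(s-1)^2}{y^2}\Big)^{-1/2}.\tag{4.6}$$
When $x=y$ and $\gamma\to0$, the optimal angles tend to zero, so the two sides are asymptotically equal.

Suppose that the last two entries of $z$ are those of $\zeta(x,y,\alpha)$. The invariant statistic $Z(Y)=Y_{s-1}^s\overline{Y_s}^{\,s-1}$ has mean $x^sy^{s-1}e^{i\alpha}$. Summing over the observations, write
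$$U_n=\frac1{\sqrt{nM}}\sum_{i=1}^nZ(Y^{(i)})=Xe^{i\alpha}+W_n,\qquad X=x^sy^{s-1}\sqrt{n/M}.$$
If $x,y\to0$, then $\mathbb E|Z|^2\to M$, $\mathbb EZ^2\to0$, and the fourth moments are bounded. By Lyapunov's theorem, $W_n$ converges in law to a standard complex Gaussian $\xi$. Also $\mathbb E|W_n|^2\to1$.

**The estimator.** We output $\check z$ if $\check r\notin Q$. If $\check r\in Q$, we output a vector $z^\sharp$ defined below. It is supported on $\{s-1,s\}$ and satisfies $\|z^\sharp\|\le C_\eta\lambda$.

The event $\{\check r\notin Q\}$ contributes at most $(C\eta+o(1))\mathfrak r$ to the risk. For $r\notin\frac12Q$, this follows from (4.5) and Lemma 7. For $r\in\frac12Q$, the event forces $\|\check r-r\|\ge\eta\lambda/2$. It thus has probability $o(1)$ by (4.5), and the Cauchy–Schwarz inequality bounds its contribution by $o(\mathfrak r)$.

Consider next the event $\{\check r\in Q\}$. If $r\notin2Q$, it forces $\|\check r-r\|\ge\eta\lambda$. The loss is then at most
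$$\|z^\sharp\|+\|\check r\|+\|\check r-r\|\le C_\eta\|\check r-r\|,$$
whose mean is $o(\mathfrak r)$. If $r\in2Q$, the first $s-2$ coordinates cost at most $C\eta\mathfrak r$, by (4.4).

It remains to bound the error on the last two coordinates along an arbitrary sequence of signals with $r\in2Q$. We may pass to subsequences. Note that $x=r_{s-1}$ and $y=r_s$ tend to zero.

**Case (a).** Take $z^\sharp=\zeta(\check r_{s-1},\check r_s,\arg U_n)$. The amplitudes contribute $o(\mathfrak r)$ by (4.5). If $xy=0$, there is no other error. Otherwise $x,y\ge t$, and so $X\to\infty$.

The variable $X|\arg U_n-\alpha|_{\mathbb T}$ is at most $\pi|W_n|$ and converges in law to $|\operatorname{Im}\xi|$. Its mean therefore tends to $\pi^{-1/2}$. By (4.6), the phase contributes at most
$$\frac{(1+o(1))\sqrt{M/(\pi n)}}{\sqrt{s^2x^{2s-2}y^{2s-2}+(s-1)^2x^{2s}y^{2s-4}}}\le(1+o(1))\sqrt{\frac{M}{\pi(s^2+(s-1)^2)}}\;\mathfrak r.$$
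Multiplying by $\sqrt2\,\sigma$ and letting $\eta\to0$ proves the upper bound. It also holds for the subclass $\mathcal T_s\subset\mathcal T(c_0)$.

**Case (b).** Measure amplitudes and losses in units of $n^{-1/(2m)}=\delta/\sigma$. In these units $\lambda$ and $\mathfrak r$ are bounded. Along a subsequence, $(x,y,\alpha)\to(x_0,y_0,\alpha_0)$. Either $x_0,y_0\ge\tau_0$, or $x_0y_0=0$ and $\beta_s(x_0,y_0)=0$. In both cases $\beta_s(x_0,y_0)\le\kappa_s(\tau_0)$. By (4.5), the vector $(\check r_{s-1},\check r_s,U_n)$ converges in law to $(x_0,y_0,U)$, with $U$ as in (2.2) at $(x_0,y_0,\alpha_0)$.

Multiplication by a unit complex number is a $\varrho$-isometry that rotates $\alpha$. So the problem (2.2), written in $\mathbb C^s$, has a Bayes rule $T_{x,y}$ that commutes with such multiplications. Its $\varrho$-risk is $\beta_s(x,y)/\sqrt2$ at every $\alpha$. We may choose it measurable in $(x,y,U)$ and supported on $\{s-1,s\}$. We may also take its norm to be at most $2(x+y)$, since longer vectors are worse than zero.

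The Bayes rule need not be continuous, so we smooth its input. Add to $(\check r_{s-1},\check r_s,U_n)\in\mathbb R^4$ an independent vector uniform on $[0,\gamma]^4$, where $\gamma\le1$. It can be generated from the difference of two discarded zero-frequency coefficients. Call the result $(x',y',U')$, and set $z^\sharp=T_{x',y'}(U')$.

Convolution with a density turns convergence in law into convergence in total variation. The loss is bounded on $\{\check r\in Q\}$, so we may pass to the limit. Changing $x$, $y$ or the mean of $U$ by $O(\gamma)$ changes the loss by at most $C_\eta\gamma$, and the law of $U$ by at most $C_\eta\gamma$ in total variation. This shows that $\beta_s$ is locally Lipschitz, and that the limiting risk is at most
$$\beta_s(x_0,y_0)/\sqrt2+C_\eta\gamma.$$
Choose $\gamma$ with $C_\eta\gamma\le\eta$, multiply by $\sqrt2\,\delta$, and let $\eta\to0$. ∎

## 5. Lower bounds

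### 5.1. Proof of Theorem 1

Densities satisfy $\int f\wedge f'\ge\frac12e^{-D(f\|f')}$ [Tsy, Lemma 2.6]. With the triangle inequality and Proposition 4(3), this shows that the minimax risk over $\{z,z'\}$ is at least
$$\tfrac14\,\varrho(z,z')\exp\big(-Cn\,d(z,z')^2\big).\tag{5.1}$$
Put $\varepsilon=n^{-1/2}$. We construct one alternative for each term of (2.1), and then choose the best of the three.

*First term.* Increase $r_j$ by $\gamma=\frac12(\sqrt\varepsilon\wedge\varepsilon/v_j)$, so that $\varrho\ge\gamma$. If $r_j\ge1/2$, then $\gamma\le\varepsilon$, and $d\le C\varepsilon$ because $\Phi$ is Lipschitz. Otherwise $r_j'\le1$. Then $\Phi_j$ changes by $2u_j\gamma+\gamma^2\le C\varepsilon$. For $a\in\mathcal B$ with $a_j\ge1$, the invariants $\Phi_{\pm a}$ change by at most $C(\gamma\,w(a-e_j)+\gamma^2)\le C\varepsilon$. In both cases (5.1) is at least $c\gamma$.

This change decreases none of the $v_k$, $w_{\mathbb Q}(a)$ and $w_{\mathbb Z}(a)$, and it increases each $\mu(a)$ by at most $\gamma$. So $\psi_\nu$ grows by at most $2\sigma\gamma\le2\psi_\nu(\theta)$ for $\nu\le n$.

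The other two alternatives have the form $\omega\cdot z$, and so leave $\psi_\nu$ unchanged. By Lemma B.1 we may take $a\in\mathcal B$. If the relevant weight of $a$ equals one, its term is at most $\varepsilon$ and is dominated by the first term. We therefore assume that this weight is $\ell<1$. Let $\mathcal B^+=\{b\in\mathcal B:w(b)>\ell\}$. Every other $b\in\mathcal B$ has $|\Phi_b(z)|=w(b)\le\ell$.

*Second term.* Let $\ell=w_{\mathbb Q}(a)$, so that $a$ is not in the span of $\mathcal B^+$. Choose $\chi\in\mathbb R^s$ orthogonal to $\mathcal B^+$ with $\langle a,\chi\rangle=1$. There are finitely many pairs $(a,\mathcal B^+)$, so we can ensure $\|\chi\|\le C$. For $\omega=(1\wedge\varepsilon/\ell)\chi$ we get $d\le C\varepsilon$. Lemma B.2 gives $\varrho\ge c\mu(a)(1\wedge\varepsilon/\ell)$, as required.

*Third term.* Let $\ell=w_{\mathbb Z}(a)$, so that $a$ is not in the group generated by $\mathcal B^+$. By duality, some $\omega\in\mathbb T^s$ annihilates this group but not $a$. Finiteness again ensures $|\langle a,\omega\rangle|_{\mathbb T}\ge c$. Then $d\le2\ell$ and $\varrho\ge c\mu(a)$, so (5.1) is at least $c\mu(a)e^{-Cn\ell^2}$. ∎

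### 5.2. A Gaussian limit

As in [BRW], the hard signals are supported on $\{s-1,s\}$. To obtain exact constants we identify the limit of the whole experiment. We keep the notation of Section 4.4.

**Lemma 8.** *Let $x,y>0$ tend to zero as $n\to\infty$, and let $P_\alpha$ be the law of one observation under $\zeta(x,y,\alpha)$. If $X(e^{i\alpha_n}-1)\to h\in\mathbb C$, then under $P_0^n$,*
$$\log\frac{dP^n_{\alpha_n}}{dP_0^n}=2\operatorname{Re}(\bar hW_n)-|h|^2+o_P(1).$$

*Proof.* Write $\zeta=\zeta(x,y,\alpha)$. The density of $P_\alpha$ with respect to pure noise is
$$e^{-x^2-y^2}\sum_{p-q\in\mathbb Za^*}\frac{\zeta^p\bar\zeta^q\,\bar Y^pY^q}{p!\,q!},$$
where $p,q$ are multi-indices supported on $\{s-1,s\}$. As an average of Gaussian likelihood ratios, this density is at least $ce^{-C\|Y\|}$.

A term with $p-q=ka^*$ depends on $\alpha$ only through the factor $e^{ik\alpha}$, and $|e^{ik\alpha}-1|\le|k||e^{i\alpha}-1|$. For $k\ne0$, the term contains the factor $x^sy^{s-1}$. It contains further powers of $x$ or $y$ unless it is one of the two terms of degree $m$. Consequently
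$$g_n:=\sqrt n\Big(\frac{dP_{\alpha_n}}{dP_0}-1\Big)\longrightarrow\frac{2\operatorname{Re}(\bar hZ)}{\sqrt M}$$
pointwise, with $|g_n|\le Ce^{C\|Y\|}$.

The function $g_n$ is centered under $P_0$. Dominated convergence gives
$$\frac1{\sqrt n}\sum_ig_n(Y^{(i)})=2\operatorname{Re}(\bar hW_n)+o_P(1),\qquad\frac1n\sum_ig_n(Y^{(i)})^2=2|h|^2+o_P(1).$$
Bounded fourth moments give $\max_i|g_n(Y^{(i)})|=o_P(\sqrt n)$. The claim follows by expanding $\sum_i\log(1+g_n(Y^{(i)})/\sqrt n)$ to second order. ∎

The limit is the log-likelihood ratio of $h+\xi$ against $\xi$. It holds jointly for any finite number of values of $h$.

### 5.3. Proof of the lower bounds in Theorem 3

*Case (a).* Take $x=y=t$, so that $X\to\infty$. Consider $\zeta_b=\zeta(t,t,b/X)$ for $|b|\le b_0$. By Lemma 8 with $h=ib$, this family is locally asymptotically normal with limit $\mathcal N(b,1/2)$. By the remark after (4.6), uniformly in $b$ and $b'$,
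$$\varrho(\zeta_b,\zeta_{b'})=\Delta\,(|b-b'|+o(1)),\qquad\Delta=\frac t{X\sqrt{s^2+(s-1)^2}}.$$

Given an estimator $T$, set $\hat b=\varrho(T,\zeta_{-b_0})/\Delta-b_0$. The triangle inequality gives $|\hat b-b|\le\varrho(T,\zeta_b)/\Delta+o(1)$. By the local asymptotic minimax theorem [LeC; vdV, Chapter 8], the maximal risk of $\hat b$ is at least $\mathbb E|\mathcal N(0,1/2)|=\pi^{-1/2}$ in the limit $n\to\infty$ followed by $b_0\to\infty$. Hence
$$\mathcal R_n(\tau,\sigma)\ge(1-o(1))\sqrt{2/\pi}\;\sigma\Delta,$$
which is the stated expression.

These signals have norm $2\tau$ when their mean is zero. If $\tau=c_0\le c_1/2$, a suitable common mean brings their norm to $c_1$. So the bound also holds over $\mathcal T_s$.

*Case (b).* Fix $x,y>\tau_0$. The signals $\delta\,\theta(x,y,\alpha)$, $\alpha\in\mathbb T$, eventually lie in $\mathcal T(\tau)$. For them $X=x^sy^{s-1}/\sqrt M$. By Lemma 8, the experiments indexed by $\alpha$ converge to the one in (2.2).

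After division by $\delta$, the loss does not depend on $n$, and estimators may be restricted to a fixed compact ball. For convergent experiments with a continuous loss on a compact action space, the Hájek–Le Cam theorem [LeC, Chapter 7] bounds the limit inferior of the minimax risks below by the minimax risk of the limit. The latter is at least the Bayes risk $\beta_s(x,y)$. Continuity of $\beta_s$ gives $\liminf\mathcal R_n(\tau,\sigma)/\delta\ge\kappa_s(\tau_0)$.

This inequality and (2.3) show that $\kappa_s(\tau_0)$ is finite. It is positive because, for $x,y>0$, distinct values of $\alpha$ give distinct orbits and the posterior of $\alpha$ given $U$ has a density. ∎

## Appendix A. Information geometry at all noise levels

We prove Proposition 4. Fix $z$, and split $[s]$ into $B=\{j:r_j\ge1\}$ and its complement $S$. Subscripts $B$ and $S$ denote restrictions to these sets.

**Proof of (1).** We may assume that $\eta=H(f_z,f_{z'})$ is below a small constant. Let $T$ be a statistic whose variance is at most $V$ under both laws, and let $\Delta$ be the difference of its means. Centering $T$ at the midpoint of the means and applying the Cauchy–Schwarz inequality gives $|\Delta|^2\le\eta^2(4V+|\Delta|^2)$. Thus
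$$|\Delta|\le3\eta\sqrt V.\tag{A.1}$$
A similar inequality is used in [BRW].

The statistic $|Y_j|^2$ has mean $1+r_j^2$ and variance $1+2r_j^2$. So $|r_j^2-r_j'^2|\le C\eta(1+r_j+r_j')$. In particular, $|r_j-r_j'|\le C\eta$ when $r_j+r_j'\ge1$, and $|\Phi_j(z)-\Phi_j(z')|\le C\eta$ in all cases.

For $a\in\mathcal B$, take
$$T=Y_S^{[a_S]}\prod_{j\in B}(Y_j/|Y_j|)^{a_j}.$$
This statistic is invariant, so its moments can be computed with $g=0$. We get
$$\mathbb E_zT=z_S^{[a_S]}\prod_{j\in B}J_{a_j}(r_j)e^{ia_j\arg z_j},\qquad J_k(r)=\mathbb E\,e^{ik\arg(r+\xi_1)},$$
and the same formula holds for $z'$.

Given $|r+\xi_1|$, the angle has a von Mises law, whose Fourier coefficients are positive. So $J_k(r)>0$ for $r>0$. The function $J_k$ is Lipschitz, by the total variation bound for Gaussian shifts, and it tends to one at infinity. It is therefore bounded below on $[1/2,\infty)$.

If $a_S\ne0$, then $T$ has bounded variance under both laws. With $J=\prod_{j\in B}J_{a_j}(r_j)\ge c$, the amplitude bounds give
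$$\mathbb E_zT=J\Phi_a(z),\qquad\mathbb E_{z'}T=J\Phi_a(z')+O(\eta).$$
Hence (A.1) yields $|\Phi_a(z)-\Phi_a(z')|\le C\eta$.

If $a_S=0$, the bound $\big|Y_j/|Y_j|-z_j/r_j\big|\le2|\xi_j|/r_j$ and its analogue for $z'$ show that $V\le C/r(a)^2$. The two means have modulus at least $c$, and their arguments are those of $\Phi_a(z)$ and $\Phi_a(z')$. By (A.1), these arguments differ by at most $C\eta/r(a)$. Since $|\Phi_a(z)|=r(a)$ and $|\Phi_a(z')|=r(a)+O(\eta)$, we again get $|\Phi_a(z)-\Phi_a(z')|\le C\eta$. ∎

**Proof of (2).** Let $\varepsilon=d(z,z')\le1$. By (3.1), $|r_j-r_j'|\le2\varepsilon$ for $j\in B$. Apply Lemma B.2 to $z_B$ padded with zeros, and use (4.3). After shifting $z'$, we obtain $\|z_B-z_B'\|\le C\varepsilon$. For $j\in S$, we have $z_j^\circ=z_j$ and $|z_j'^\circ-z_j'|\le\varepsilon$. So (3.1) implies
$$\big||z_j|^2-|z_j'|^2\big|\le C\varepsilon\quad(j\in S),\qquad\big|z_S^{[a_S]}-z_S'^{[a_S]}\big|\le C\varepsilon\quad(a\in\mathcal B).\tag{A.2}$$

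Let $K=\{g\in\mathcal G:g_B=0\}$, whose annihilator is $\Lambda+\mathbb Z^B$. A monomial $x^p\bar x^q$ on $\mathbb C^S$ is $K$-invariant exactly when $p-q=a_S$ for some $a\in\Lambda$. Decomposing $a$ into primitive relations writes the monomial as a product of at most $|p|+|q|$ of the monomials in (A.2). Its values at $z_S$ and $z_S'$ therefore differ by at most $C^{|p|+|q|}\varepsilon$.

Define
$$\Psi_x(y)=\int_Ke^{2\operatorname{Re}\langle y,\,h\cdot x\rangle-\|x\|^2}\,dh=e^{-\|x\|^2}\sum_{K\text{-invariant}}\frac{x^p\bar x^q\,\bar y^py^q}{p!\,q!}.$$
The series gives $|\Psi_{z_S'}-\Psi_{z_S}|\le C\varepsilon e^{C\|y\|}$, and the integral gives $\Psi_{z_S}\ge ce^{-C\|y\|}$.

Let $\mathsf g$ denote the standard complex Gaussian density in any dimension. The mixture over $K$ alone has density
$$k_z(y)=\mathsf g(y_B-z_B)\,\mathsf g(y_S)\,\Psi_{z_S}(y_S).$$
Define $k_{z'}$ in the same way, with the same $B$ and $K$. The bounds above show that $|k_{z'}-k_z|\le\varepsilon Fk_z$, where
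$$F(y)=C\exp(C\|y_B-z_B\|+C\|y_S\|),\qquad\int F^2k_z\le C.$$
Now $f_z(y)=\int_{\mathcal G}k_z(g\cdot y)\,dg$, and likewise for $z'$. So the claim holds with
$$F_z(y)=\frac1{f_z(y)}\int_{\mathcal G}(Fk_z)(g\cdot y)\,dg.$$
Jensen's inequality gives $\int F_z^2f_z\le\int F^2k_z\le C$. ∎

**Proof of (3).** If $d\le1$, then (2) with the roles exchanged gives $D(f_z\|f_{z'})\le\int(f_z-f_{z'})^2/f_{z'}\le Cd^2$. If $d>1$, convexity gives $D\le\varrho^2$. Proposition 6, whose proof does not use Proposition 4, gives $\varrho\le Cd$. ∎

**Proof of (4).** By invariance, assume that $y=z+\xi$ and $\|z-z'\|=\varrho(z,z')=:\varrho$. For every $g\in\mathcal G$ we have $\|z-g\cdot z'\|\ge\varrho$, and hence $\|z-g\cdot z\|\le2\|z-g\cdot z'\|$. Therefore
$$\|y-g\cdot z'\|^2\ge\tfrac12\|z-g\cdot z'\|^2-\|\xi\|^2\ge\tfrac14\varrho^2+\tfrac1{16}\|z-g\cdot z\|^2-\|\xi\|^2.$$

Let $V(R)$ be the Haar measure of $\{g:\|z-g\cdot z\|\le R\}$. For $R\ge1$, the part of the orbit within distance $R$ of $z$ is covered by $(3R)^{2s}$ unit balls centered on the orbit. So $V(R)\le(3R)^{2s}V(1)$. Integrating over $g$ gives
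$$f_{z'}(y)\le CV(1)e^{\|\xi\|^2-\varrho^2/4}.$$
Keeping only the $g$ with $\|z-g\cdot z\|\le1$ gives $f_z(y)\ge cV(1)e^{-2\|\xi\|^2}$. Dividing proves the claim. ∎

## Appendix B. Additional lemmas

**Lemma B.1.** *Each $\Lambda_\ell$ is generated by the primitive relations of weight at least $\ell$. The maxima over $a$ in (2.1) are attained on $\mathcal B$. Moreover,*
$$v_j=u_j\vee\max\{w(a-e_j):a\in\mathcal B,\ a_j\ge1\}.$$

*Proof.* Write a relation as a cancellation-free sum $a=\sum_ia^{(i)}$ of primitive ones. Since all $u_j\le1$, we have $w(a^{(i)})\ge w(a)$, which proves the first claim. We also have $\mu(a^{(i)})\ge\mu(a)$ and $w_{\mathbb Z}(a)\ge\min_iw_{\mathbb Z}(a^{(i)})$, and likewise for $w_{\mathbb Q}$. This proves the second claim.

For the third, note that $v_j=\max_{a\in\Lambda}w(a-e_j)$. If $a_j\le0$, then $w(a-e_j)\le u_j$, with equality at $a=0$. If $a_j\ge1$, some $a^{(i)}_j\ge1$, and then $w(a^{(i)}-e_j)\ge w(a-e_j)$. ∎

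The next lemma is a weighted quantitative form of Kronecker's approximation theorem.

**Lemma B.2.** *For all $z\in\mathbb C^s$ and $\omega\in\mathbb T^s$, the quantity $\eta=\max_{a\in\mathcal B}r(a)|\langle a,\omega\rangle|_{\mathbb T}$ satisfies $c\eta\le\varrho(z,\omega\cdot z)\le C\eta$.*

*Proof.* Adding an element of $\mathcal G$ to $\omega$ changes no $\langle a,\omega\rangle$. Also, $\|z-\omega\cdot z\|$ is comparable to $\max_jr_j|\omega_j|_{\mathbb T}$. The lower bound now follows from
$$r(a)|\langle a,\omega\rangle|_{\mathbb T}\le\sum_j|a_j|\,r_j|\omega_j|_{\mathbb T}.$$

For the upper bound, relabel the coordinates so that $r_1\ge\dots\ge r_s$. Suppose we have modified $\omega$ by an element of $\mathcal G$ so that $r_j|\omega_j|_{\mathbb T}\le C\eta$ for $j<k$.

The $k$th entries of the relations supported in $[k]$ form a group $q\mathbb Z$. The subgroup $\{g\in\mathcal G:g_1=\dots=g_{k-1}=0\}$ has annihilator $\Lambda+\mathbb Z^{[k-1]}$. Its projection onto the $k$th coordinate is therefore $\{x\in\mathbb T:qx=0\}$.

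If $q=0$, we can make $\omega_k=0$ without changing the earlier coordinates. If $q\ge1$, we can make $|\omega_k|_{\mathbb T}\le|q\omega_k|_{\mathbb T}$ in the same way. In this case some primitive relation $a$ supported in $[k]$ has $a_k=q$, and $r(a)=r_k$. Thus
$$r_k|q\omega_k|_{\mathbb T}\le r(a)|\langle a,\omega\rangle|_{\mathbb T}+\sum_{j<k}|a_j|\,r_j|\omega_j|_{\mathbb T}\le C\eta.$$
Induction on $k$ completes the proof. ∎

The last lemma is due to Lambert [Lam]; see also [Stu, Chapter 6]. We include the standard proof because we need the case of equality.

**Lemma B.3.** *In the phase shift model, every primitive relation has length at most $2s-1$, with equality only for $\pm a^*$.*

*Proof.* View $a$ as a list of $k=\|a\|_1$ signed frequencies with sum zero. Let $P$ be the largest term and $-N$ the smallest. Each frequency occurs with only one sign, so $P\ne N$.

Starting from zero, add a positive term whenever the running sum is at most zero, and a negative term otherwise. The first $k$ running sums, including the initial zero, lie in $[1-N,P]$. They are distinct because $a$ is primitive. Hence $k\le P+N\le2s-1$.

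If $k=2s-1$, the value $P$ is visited. It can only be reached from zero, that is, in the first step. The first step may be any positive term, so all positive terms equal $P$. The same argument for $-a$ shows that all negative terms equal $-N$. Since $\{P,N\}=\{s-1,s\}$, we get $a=\pm a^*$. ∎
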